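# Truthful and stable benefit allocation in a truck platoon with independent private savings: A Bayesian mechanism approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Core-stable rules for sharing the benefit of a mixed-energy truck platoon treat the savings of the trucks as known. This paper asks whether core stability survives when the carriers report their own savings. We prove that it does, provided that the trucks fit in one platoon, savings do not decrease from front to rear, and the saving profiles are independent with known priors of finite mean. The priors may be multidimensional and may differ across trucks. Under these assumptions, there is a budget-balanced mechanism in which truthful reporting is a Bayesian equilibrium and the payoffs lie in the core for every realization. For finite report sets, an exactly stable mechanism that is approximately truthful with high probability can be computed from samples in polynomial time. For three or more fuel-powered and electric trucks, with one prior per class and savings that depend only on whether a truck leads, we give closed-form payments. We also give a sufficient condition under which they match the Shapley value in expectation. Finally, we show that existence can fail with dominant strategies, with correlated savings, or with a fleet that needs two platoons.

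*Keywords:* Mixed-energy truck platoon; core stability; private information; Bayesian incentive compatibility.

## 1. Introduction

Trucks that drive closely behind one another use less energy, but the saving is uneven. Followers gain much more than the leader, and the monetary gain depends on the powertrain, the load and the energy price. Trucks from different carriers therefore need an agreement on who drives where and who pays whom.

Bai et al. (2025a) modeled this agreement as a coalitional game among fuel-powered trucks (FPTs) and electric trucks (ETs). They constructed core allocations and identified when the Shapley value is one of them. Bai et al. (2025b) added a limit on the platoon size. Both papers take the savings as given, and the first remarks that they may in practice be private. Privacy matters here. Under the core allocations of Bai et al. (2025a), a follower passes a fraction of its saving to the leader. If the rule is applied to declared savings, a follower gains by understating its saving as long as it remains a follower.

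Private information has been studied in other platooning models. Sun and Yin (2021) proved that, in their leader selection problem, no individually rational and budget-balanced mechanism is efficient in ex post equilibrium. They proposed an approximately truthful auction instead. Li and Chen (2026) studied participation with private costs, without transfers or coalitional constraints.

General mechanism design does not settle the matter either. The mechanism of d'Aspremont and Gérard-Varet (1979) is efficient, budget-balanced and Bayesian incentive compatible, but a participant can end up with a loss. Forges et al. (2002) obtained core existence results for coalitions that form before types are known. For partnerships with equal shares and identically distributed values, Cramton et al. (1987) secured individual participation after each agent learns its own value. Galavotti et al. (2011) secured it after all values are revealed.

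Stability against every coalition at that last stage is often unattainable. It fails in bilateral trade (Myerson and Satterthwaite, 1983). In the package auctions of Goeree and Lien (2016), it is attainable only if the Vickrey outcome is already in the core.

In this paper, we show that the platoon game does admit this strong form of stability. To our knowledge, the question has not been posed before for this game. The contributions are the following.

- For a single platoon with savings that are nondecreasing in position, we prove that all independent priors with finite means admit a Bayesian incentive compatible mechanism whose payoffs always lie in the core (Theorem 1). The main tool is a family of core allocations that lie above or below Groves payoffs in any prescribed pattern (Proposition 1).
- For finite report sets, we compute an exactly stable and, with high probability, approximately truthful mechanism. The number of samples needed is logarithmic in the number of possible reports (Theorem 2).
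- For the leader–follower model with two classes and at least three trucks, we derive explicit payments. We extend the condition of Bai et al. (2025a) for a stable Shapley value to private savings, with fairness measured in expectation (Theorem 3).
- In the leader–follower model with interval reports, we characterize when dominant strategies are possible (Proposition 2). We also give counterexamples for two correlated trucks and for two platoons (Proposition 3).

Section 2 states the problem. Section 3 constructs the core allocations, and Section 4 combines them into truthful mechanisms. Section 5 treats mixed-energy platoons, Section 6 proves the impossibility results, Section 7 gives an example, and Section 8 concludes.

*Notation:* We write $[k]=\{1,\dots,k\}$, $x(\mathcal S)=\sum_{i\in\mathcal S}x_i$ and $y_+=\max\{y,0\}$. The profile $a$ without component $i$ is $a_{-i}$, and $\mathbb E_{-i}$ is expectation over $a_{-i}$.

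## 2. Problem formulation

### 2.1 Platooning with private savings

A set $\mathcal N=\{1,\dots,N\}$ of trucks, $N\ge2$, travels between two hubs. Each truck belongs to a different risk-neutral carrier. Except in Proposition 3(ii), all trucks fit in one platoon. Truck $i$ saves $a_{ir}$ in position $r$, where position 1 is the front. Its *saving profile* $a_i$ is private and lies in

$$\mathcal A=\{\alpha\in\mathbb R^N:0\le\alpha_1\le\alpha_2\le\dots\le\alpha_N\}.$$

Savings that are nondecreasing in position are also used by Chen and Hall (2026). The *leader–follower model* is the case $a_i=(0,\epsilon_i,\dots,\epsilon_i)$.

**Assumption 1.** The profiles $a_1,\dots,a_N$ are independent. Their distributions $\mu_1,\dots,\mu_N$ are commonly known Borel probability measures on $\mathcal A$, and $\mathbb E\,a_{iN}<\infty$ for all $i$.

### 2.2 Coalitional game and mechanisms

For a set $\mathcal S$ of trucks and a set $\mathcal P$ of equally many positions, let

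$$V(\mathcal S,\mathcal P)=\max_{\sigma:\mathcal S\to\mathcal P\text{ bijective}}\ \sum_{i\in\mathcal S}a_{i\sigma(i)},\qquad v(\mathcal S)=V(\mathcal S,[|\mathcal S|]).\tag{1}$$

The dependence on $a$ is usually suppressed. The platoon game is $G(a)=(\mathcal N,v)$. A coalition cannot do better with several platoons, because appending one platoon to another lowers no saving.

In the leader–follower model, $v(\mathcal S)=\sum_{i\in\mathcal S}\epsilon_i-\min_{i\in\mathcal S}\epsilon_i$ for $\mathcal S\ne\emptyset$. When the $\epsilon_i$ take two values, this is the game of Bai et al. (2025a).

**Definition 1 (Core).** The core of $G(a)$ consists of the vectors $x\in\mathbb R^N$ with $x(\mathcal N)=v(\mathcal N)$ and $x(\mathcal S)\ge v(\mathcal S)$ for all $\mathcal S\subseteq\mathcal N$.

**Definition 2 (Mechanism).** Each truck reports a profile in a Borel set $\mathcal A_i\subseteq\mathcal A$ that contains its true profile. A mechanism is a Borel map from reports to an ordering of the trucks and transfers that sum to zero. A truck's payoff is its true saving in its assigned position plus its transfer. Let $x(a)$ be the payoff vector when $a$ is reported truthfully. The mechanism is

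1. *stable* if $x(a)$ lies in the core of $G(a)$ for every $a$;
2. *$\eta$-truthful* if no truck, whatever its profile, gains more than $\eta$ in conditional expectation by misreporting while the others report truthfully;
3. *truthful*, or Bayesian incentive compatible, if it is 0-truthful;
4. *strategy-proof* if no truck gains by misreporting, whatever the others report.

Every Borel selection $x(a)$ from the core defines a stable mechanism. One takes the first optimal ordering $\pi$ in a fixed list and pays truck $i$ the transfer $x_i(a)-a_{i\pi(i)}$. We address three questions:

(i) Does a stable and truthful mechanism exist?

(ii) Can it be computed, and can it be fair?

(iii) Which of the assumptions are needed?

**Remark 1.** If $a_{i1}>0$, then (1) credits a lone truck with a leader's saving. Lowering the worth of proper coalitions only enlarges the core. Theorems 1 and 2 therefore also cover a leader benefit that lone trucks do not receive.

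**Remark 2.** Truthfulness refers to unilateral misreports under a binding agreement. Stability means that no group regrets the agreement once all savings are revealed. Joint misreports, and misreports followed by withdrawal, are not considered.

We use the following standard criterion (Groves, 1973; d'Aspremont and Gérard-Varet, 1979).

**Lemma 1.** *For a stable mechanism under Assumption 1, let*

$$H_i(a_i)=\mathbb E_{-i}\sum_{j\ne i}x_j(a_i,a_{-i}).$$

*Truck $i$ with profile $a_i$ gains at most $H_i(a_i)-H_i(\hat a_i)$ in expectation by reporting $\hat a_i$. Moreover, a stable mechanism is strategy-proof if $\sum_{j\ne i}x_j(a)$ does not depend on $a_i$, for every $i$.*

**Proof.** Transfers sum to zero. Hence the payoff of $i$ is the total true saving of the chosen ordering minus $\sum_{j\ne i}x_j(\hat a_i,a_{-i})$. The first term is at most the value of $v(\mathcal N)$ at $a$, with equality when $\hat a_i=a_i$. Both claims follow. The expectations are finite because core payoffs lie between 0 and $v(\mathcal N)\le\sum_ja_{jN}$. □

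## 3. Stable payoff allocations

Throughout this section, $a$ is fixed and $\bar a=\max_ja_{jN}$.

### 3.1 Position prices

For a truck $i$ and positions $m,r$, define

$$u_i^m=v(\mathcal N)-V(\mathcal N\setminus\{i\},[N]\setminus\{m\}),\qquad p_r^m=\max_j\,(a_{jr}-u_j^m).\tag{2}$$

Each $u_i^m$ is a *Groves payoff*: the total benefit minus a term that does not involve $a_i$. The next lemma is a version of the theorem of Demange (1982) and Leonard (1983) on extreme dual solutions of assignment problems. We include a proof.

**Lemma 2.** *For all trucks $i$ and positions $m,k$:*

*(a) $p_m^m=0$ and $\sum_ju_j^m+\sum_rp_r^m=v(\mathcal N)$;*

*(b) $p_1^m\le\dots\le p_N^m\le p_1^m+\bar a$;*

*(c) $u_i^m+p_k^m\le u_i^k$.*

**Proof.** Part (b) follows from (2), since $a_{j1}\le\dots\le a_{jN}\le a_{j1}+\bar a$. For (a) and (c), relabel the trucks so that placing truck $r$ in position $r$ is optimal.

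(S1) Give each arc $r\to s$ between positions the length $a_{rr}-a_{rs}$. The length of a cycle is the loss from rotating its trucks, so it is nonnegative. Let $D_s$ be the shortest-path distance from $m$ to $s$, so that $D_m=0$. Put $w_j=a_{jj}+D_j$ and $q_s=-D_s$. The inequality $D_s\le D_j+a_{jj}-a_{js}$ gives

$$w_j+q_s\ge a_{js},\quad\text{with equality for }s=j.\tag{3}$$

Thus $q_s=\max_j(a_{js}-w_j)$ and $\sum_jw_j+\sum_sq_s=v(\mathcal N)$. Summing (3) along an optimal assignment of $\mathcal N\setminus\{i\}$ to $[N]\setminus\{k\}$ yields

$$w_i+q_k\le u_i^k.\tag{4}$$

(S2) Taking $k=m$ in (4) gives $w_i\le u_i^m$. For the converse, choose a simple shortest path from $m$ to $i$. Remove truck $i$, and move every other truck on the path to the next position on the path. This vacates position $m$ and leaves total saving $v(\mathcal N)-a_{ii}-D_i$. Hence $u_i^m\le w_i$.

It follows that $w=u^m$ and $q=p^m$, so (S1) proves (a) and (c). □

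### 3.2 Core allocations above and below Groves payoffs

Let $\mathcal K\subseteq\mathcal N$, $k=|\mathcal K|$ and $m=\min\{k+1,N\}$. Define

$$x_i^{\mathcal K}=\begin{cases}u_i^m+\dfrac1k\displaystyle\sum_{r\le k}p_r^m,&i\in\mathcal K,\\[3mm]u_i^m+\dfrac1{N-k}\displaystyle\sum_{r>k}p_r^m,&i\notin\mathcal K.\end{cases}\tag{5}$$

In words, the members of $\mathcal K$ jointly own the first $k$ positions, the others own the rest, and positions are traded at the prices $p^m$. Deriving core allocations from assignment prices goes back to Shapley and Shubik (1971) and Curiel and Tijs (1986). The new step is to let the prices vary with $|\mathcal K|$. This controls the sign of

$$d_i^{\mathcal K}=x_i^{\mathcal K}-u_i^{|\mathcal K\setminus\{i\}|+1}.$$

**Proposition 1.** *For every $\mathcal K\subseteq\mathcal N$, the vector $x^{\mathcal K}$ lies in the core of $G(a)$. Moreover,*

$$-\bar a\le d_i^{\mathcal K}\le0\quad(i\in\mathcal K),\qquad 0\le d_i^{\mathcal K}\le\bar a\quad(i\notin\mathcal K).\tag{6}$$

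**Proof.** For any bijection $\sigma:\mathcal N\to[N]$, the vector $(u_i^m+p_{\sigma(i)}^m)_i$ sums to $v(\mathcal N)$ by Lemma 2(a). By Lemma 2(b) and the inequality $u_i^m+p_r^m\ge a_{ir}$,

$$\sum_{i\in\mathcal S}(u_i^m+p_{\sigma(i)}^m)\ge\sum_{i\in\mathcal S}u_i^m+\sum_{r\le|\mathcal S|}p_r^m\ge v(\mathcal S).$$

So this vector is in the core. The vector $x^{\mathcal K}$ is its average over the bijections with $\sigma(\mathcal K)=[k]$, and the core is convex. For (6), consider two cases.

(C1) $i\notin\mathcal K$. Then $m=k+1$, and $d_i^{\mathcal K}$ is the average of $p_m^m,\dots,p_N^m$. These prices lie in $[0,\bar a]$.

(C2) $i\in\mathcal K$. Then $d_i^{\mathcal K}=x_i^{\mathcal K}-u_i^k\le u_i^m+p_k^m-u_i^k\le0$ by Lemma 2(b) and (c). Since $m\ge k$, Lemma 2 also gives $u_i^m\ge u_i^k+p_m^k\ge u_i^k$. Hence $d_i^{\mathcal K}\ge p_1^m\ge-\bar a$. □

Proposition 1 gives each truck a switch. Putting truck $i$ in $\mathcal K$ pays it at most a Groves payoff. Leaving it out pays it at least the *same* Groves payoff, whatever the other switches are.

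For later use, let $h_i^{\mathcal J}(a_{-i})=V(\mathcal N\setminus\{i\},[N]\setminus\{|\mathcal J|+1\})$ for $\mathcal J\subseteq\mathcal N\setminus\{i\}$. Then

$$\sum_{j\ne i}x_j^{\mathcal K}(a)=h_i^{\mathcal K\setminus\{i\}}(a_{-i})-d_i^{\mathcal K}(a).\tag{7}$$

All these quantities are continuous in $a$, and their definitions treat the trucks symmetrically.

## 4. Stable and truthful benefit allocation

We now set the switches so that the last term of (7) has mean zero for every report of truck $i$.

### 4.1 Existence for independent priors

Given Borel functions $\lambda_i:\mathcal A\to[0,1]$, put each truck $i$ in $\mathcal K$ independently with probability $\lambda_i(a_i)$, and pay the average allocation

$$x^\lambda(a)=\sum_{\mathcal K\subseteq\mathcal N}\ \prod_{j\in\mathcal K}\lambda_j(a_j)\prod_{j\notin\mathcal K}\bigl(1-\lambda_j(a_j)\bigr)\;x^{\mathcal K}(a).\tag{8}$$

**Theorem 1.** *Consider the single-platoon game (1) with report sets $\mathcal A_i=\mathcal A$. Under Assumption 1, there are functions $\lambda_i$ for which (8) is stable and truthful. They can be chosen so that trucks with the same prior and the same profile receive the same payoff.*

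**Proof.** By Proposition 1, (8) is stable for every $\lambda$. We obtain truthfulness in four steps.

(S1) *A balance equation.* For $\mathcal J\subseteq\mathcal N\setminus\{i\}$, let

$$\omega_i^{\mathcal J}(a_{-i})=\prod_{j\in\mathcal J}\lambda_j(a_j)\prod_{j\notin\mathcal J\cup\{i\}}\bigl(1-\lambda_j(a_j)\bigr),$$

and define

$$g_i^+(a_i)=\mathbb E_{-i}\sum_{\mathcal J}\omega_i^{\mathcal J}d_i^{\mathcal J},\qquad g_i^-(a_i)=-\mathbb E_{-i}\sum_{\mathcal J}\omega_i^{\mathcal J}d_i^{\mathcal J\cup\{i\}}.$$

These are Borel functions on all of $\mathcal A$. They do not change if some $\lambda_j$ is altered on a $\mu_j$-null set. By (6),

$$0\le g_i^\pm(a_i)\le a_{iN}+\sum_{j\ne i}\mathbb E\,a_{jN}.\tag{9}$$

By (7),

$$H_i(a_i)=\mathbb E_{-i}\sum_{\mathcal J}\omega_i^{\mathcal J}h_i^{\mathcal J}-\bigl(1-\lambda_i(a_i)\bigr)g_i^+(a_i)+\lambda_i(a_i)g_i^-(a_i).$$

The first term is constant. By Lemma 1, it suffices to achieve

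$$\lambda_i\,(g_i^++g_i^-)=g_i^+\quad\text{on }\mathcal A,\text{ for every }i.\tag{10}$$

(S2) *A correspondence.* Let $\Lambda$ be the set of $[0,1]$-valued tuples $\lambda\in\prod_iL^2(\mu_i)$ such that $\lambda_i=\lambda_j$ whenever $\mu_i=\mu_j$. It is a nonempty, closed, bounded and convex subset of a separable Hilbert space. It is therefore compact and metrizable in the weak topology.

For $\lambda\in\Lambda$, compute $g_i^\pm$ from $\lambda$ and set

$$\Gamma(\lambda)=\{\kappa\in\Lambda:\ \kappa_i(g_i^++g_i^-)=g_i^+\ \ \mu_i\text{-a.e., for every }i\}.$$

This set is convex. By symmetry, $g_i^\pm=g_j^\pm$ whenever $\mu_i=\mu_j$. So $\Gamma(\lambda)$ contains the tuple $\kappa_i=g_i^+/(g_i^++g_i^-)$, where $0/0=0$.

(S3) *The graph of $\Gamma$ is closed.* Let $\lambda^n\to\lambda$ and $\kappa^n\to\kappa$ weakly, with $\kappa^n\in\Gamma(\lambda^n)$. Write $\omega_{i,n}^{\mathcal J}$ and $g_{i,n}^\pm$ for the functions computed from $\lambda^n$.

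If $f$ is the indicator of a measurable rectangle, independence makes $\mathbb E_{-i}[f\omega_{i,n}^{\mathcal J}]$ a product of convergent integrals. Its limit is $\mathbb E_{-i}[f\omega_i^{\mathcal J}]$. Such indicators span a dense subspace of $L^1$, and the weights are bounded by 1. The same convergence thus holds for every integrable $f$.

Taking $f=d_i^{\mathcal K}(a_i,\cdot)$ shows that $g_{i,n}^\pm\to g_i^\pm$ pointwise. By (9) and dominated convergence, this also holds in $L^1(\mu_i)$.

Put $g_i=g_i^++g_i^-$, and define $g_{i,n}$ likewise. For a Borel set $E$,

$$\int_E(\kappa_i^ng_{i,n}-\kappa_ig_i)\,d\mu_i=\int_E\kappa_i^n(g_{i,n}-g_i)\,d\mu_i+\int_E(\kappa_i^n-\kappa_i)g_i\,d\mu_i.$$

The first term on the right tends to zero by $L^1$ convergence. The second does so because $|\kappa_i^n-\kappa_i|\le1$ and $L^2$ is dense in $L^1$. Since $\kappa_i^ng_{i,n}=g_{i,n}^+$ almost everywhere, we obtain $\int_E\kappa_ig_i\,d\mu_i=\int_Eg_i^+\,d\mu_i$ for all $E$. Hence $\kappa\in\Gamma(\lambda)$.

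(S4) *A fixed point.* By the theorem of Fan (1952) and Glicksberg (1952), a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are nonempty and convex. So there is $\lambda\in\Gamma(\lambda)$.

Choose $[0,1]$-valued Borel representatives, equal for equal priors. Redefine $\lambda_i$ as $g_i^+/g_i$ wherever $g_i>0$. This alters $\lambda_i$ only on a null set, so every $g_j^\pm$ stays the same. Now (10) holds everywhere, which proves truthfulness. Equal priors still have equal functions $\lambda_i$, which proves equal treatment. □

Theorem 1 answers question (i). The efficient ordering is always used, no money enters or leaves the platoon, and no coalition could have earned more on its own.

### 4.2 Computation from samples

The fixed point above is not explicit. For finite report sets, integral feedback gives an approximate substitute. We keep a balance $W_i(a_i)$ for every truck and possible report. The truck is placed in $\mathcal K$ when that report has been overpaid so far.

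Start from $W_i^0=0$. For $\ell=1,\dots,R$:

1. Define $\mathcal K_\ell(a)=\{j:W_j^{\ell-1}(a_j)>0\}$.
2. Draw a fresh profile $b^\ell$ from $\mu_1\times\dots\times\mu_N$.
3. For each $i$ and $a_i\in\mathcal A_i$, put $a=(a_i,b_{-i}^\ell)$ and set $W_i^\ell(a_i)=W_i^{\ell-1}(a_i)+d_i^{\mathcal K_\ell(a)}(a)$.

The output is

$$\bar x(a)=\frac1R\sum_{\ell=1}^Rx^{\mathcal K_\ell(a)}(a).\tag{11}$$

**Theorem 2.** *Let Assumption 1 hold with finite report sets. Let $T=\sum_i|\mathcal A_i|$, suppose that all possible savings are at most $C>0$, and let $0<\delta<1$. The mechanism (11) is always stable. With probability at least $1-\delta$ over the samples, it is $\eta$-truthful for*

$$\eta=C\left(\frac2R+\sqrt{\frac{2\ln(2T/\delta)}R}\right).$$

*It is built in $O(RTN^3)$ arithmetic operations and evaluated in $O(RN^3)$.*

**Proof.** Stability follows from Proposition 1. By the proof of Lemma 2, all quantities in (2) come from one assignment problem and one all-pairs shortest-path computation. This takes $O(N^3)$ operations and gives the stated counts.

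By (6), a positive balance receives an increment in $[-C,0]$, and a nonpositive balance receives one in $[0,C]$. By induction, $|W_i^\ell(a_i)|\le C$ for all $\ell$.

Let $e_i^\ell(a_i)=\mathbb E_{-i}\,d_i^{\mathcal K_\ell(a)}(a)$. This is the mean of the $\ell$th increment given the earlier samples. The set $\mathcal K_\ell(a)\setminus\{i\}$ does not depend on $a_i$. So (7) gives

$$H_i(a_i)=c_i-\frac1R\sum_\ell e_i^\ell(a_i),$$

where $c_i$ does not depend on $a_i$.

We use the Azuma–Hoeffding inequality (see McDiarmid, 1998). If each of $R$ martingale differences lies, given the past, in an interval of length $C$, then their sum exceeds $y$ in absolute value with probability at most $2e^{-2y^2/(RC^2)}$.

Apply it to $W_i^R(a_i)-\sum_\ell e_i^\ell(a_i)$ with $y=C\sqrt{R\ln(2T/\delta)/2}$, and take a union bound over the $T$ pairs $(i,a_i)$. With probability at least $1-\delta$, all pairs satisfy $|H_i(a_i)-c_i|\le(C+y)/R=\eta/2$. Lemma 1 completes the proof. □

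## 5. Closed-form allocation in mixed-energy platoons

We now turn to the leader–follower model, in which truck $i$ reports a number $\epsilon_i\ge0$. Let $\epsilon_{(1)}\le\epsilon_{(2)}\le\cdots$ be the ordered savings. The leader $L$ is a truck with saving $\epsilon_{(1)}$.

If each follower $j$ pays $y_j$ to the leader, put

$$z_j=y_j\quad(j\ne L),\qquad z_L=\epsilon_{(2)}-\sum_{j\ne L}y_j.$$

**Lemma 3.** *The resulting payoffs lie in the core if and only if $z\ge0$. Moreover, $\sum_{j\ne i}x_j=v(\mathcal N\setminus\{i\})+z_i$ for every $i$.*

**Proof.** If $L\in\mathcal S$, then $x(\mathcal S)-v(\mathcal S)=\sum_{j\notin\mathcal S}y_j$. If $L\notin\mathcal S\ne\emptyset$, then $x(\mathcal S)-v(\mathcal S)=\min_{j\in\mathcal S}\epsilon_j-y(\mathcal S)$. Both expressions are nonnegative when $z\ge0$. Taking $\mathcal S=\mathcal N\setminus\{i\}$ gives the identity, and hence necessity. □

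Thus the core consists of all ways to pay the leader the Vickrey price $\epsilon_{(2)}$ and divide that bill among the $N$ trucks. By Lemma 1, truthfulness follows if no truck can influence its expected share $\mathbb E_{-i}z_i$.

Let $\mathcal N_e$ and $\mathcal N_f$ be the sets of ETs and FPTs, of sizes $N_e,N_f\ge1$. Savings in class $c\in\{e,f\}$ have the distribution function $F_c$. Call weights $\beta_e,\beta_f\ge0$ *admissible* if $N_e\beta_e+N_f\beta_f=1$, and if $\beta_c=1$ whenever $N_c=1$. Such weights exist when $N\ge3$. A follower $j\in\mathcal N_c$ pays

$$y_j=\begin{cases}\beta_c\,\epsilon_{(1)},&L\notin\mathcal N_c,\\[1mm]\beta_c\,\epsilon_{(1)}+\dfrac{1-\beta_c}{N_c-1}\displaystyle\int_{\epsilon_{(1)}}^{\epsilon_{(2)}}\bigl(1-F_c(s)\bigr)\,ds,&L\in\mathcal N_c.\end{cases}\tag{12}$$

Related integral payments are used for identically distributed partners by Galavotti et al. (2011). Charging the integral only within the leader's class is what permits different priors. Below, $\phi$ is the Shapley value of the realized game, that is, the vector of marginal contributions averaged over all arrival orders.

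**Theorem 3.** *Consider the two-class leader–follower model under Assumption 1, with $N\ge3$ and admissible weights.*

*(i) The mechanism (12) is stable and truthful.*

*(ii) For $i\in\mathcal N_c$, $\mathbb E\,x_i=\mathbb E\,\epsilon_i-\beta_c\,\mathbb E\,\epsilon_{(1)}$.*

*(iii) Suppose that $N_e,N_f\ge2$, $\mathbb E\,\epsilon_{(1)}>0$, and*

$$\mathbb E\,\phi_i\le\mathbb E\,\epsilon_i\quad\text{for all }i.\tag{13}$$

*Then the weights $\beta_c=\mathbb E[\epsilon_i-\phi_i]/\mathbb E\,\epsilon_{(1)}$, $i\in\mathcal N_c$, are admissible and give $\mathbb E\,x=\mathbb E\,\phi$.*

**Proof.** (i) All payments are nonnegative. A leader in class $c$ receives

$$(1-\beta_c)\left(\epsilon_{(1)}+\int_{\epsilon_{(1)}}^{\epsilon_{(2)}}(1-F_c(s))\,ds\right)\le\epsilon_{(2)}.$$

This formula also holds when $N_c=1$. Lemma 3 gives stability.

Fix $i\in\mathcal N_c$ and let $\mathcal B(s)=\{j:\epsilon_j\le s\}$. Then $z_i=\int_0^\infty\zeta(s)\,ds$, where

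$$\zeta(s)=\begin{cases}\beta_c,&\mathcal B(s)=\emptyset,\\\beta_c+(1-\beta_c)F_c(s),&\mathcal B(s)=\{i\},\\(1-\beta_c)(1-F_c(s))/(N_c-1),&\mathcal B(s)=\{j\},\ j\in\mathcal N_c\setminus\{i\},\\0,&\text{otherwise.}\end{cases}$$

Let $Q(s)$ be the probability that all other trucks have savings above $s$. If $\epsilon_i\le s$, only the second line contributes, so

$$\mathbb E_{-i}\zeta(s)=Q(s)\bigl(\beta_c+(1-\beta_c)F_c(s)\bigr).\tag{14}$$

If $\epsilon_i>s$, the first line contributes $\beta_cQ(s)$. For each $j\in\mathcal N_c\setminus\{i\}$, independence gives $(1-F_c(s))\Pr(\mathcal B(s)=\{j\})=F_c(s)Q(s)$. The third line thus contributes $(1-\beta_c)F_c(s)Q(s)$, which is zero when $N_c=1$. Hence (14) holds again.

So $\mathbb E_{-i}z_i$ does not depend on $\epsilon_i$. Lemmas 1 and 3 give truthfulness.

(ii) Write $x_i=\epsilon_i-\beta_c\epsilon_{(1)}+\tau_i$, where $\tau_i$ is the net receipt from the integral terms. These receipts sum to zero within each class and vanish when the smallest saving is tied. By symmetry within a class, $\mathbb E\,\tau_i=0$.

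(iii) Symmetry makes the weights well defined, and (13) makes them nonnegative. Since $\sum_i(\epsilon_i-\phi_i)=\epsilon_{(1)}$, they satisfy $N_e\beta_e+N_f\beta_f=1$. Now apply (ii). □

**Remark 3.** Suppose that the priors are concentrated at $\epsilon_e<\epsilon_f$. Bai et al. (2025a, Proposition 1) showed that an FPT then has Shapley value $(1-1/N)\epsilon_f$, and an ET has $(1-1/N_e)\epsilon_e+N_f\epsilon_f/(NN_e)$. Condition (13) reduces to their stability condition $\epsilon_e/\epsilon_f\ge N_f/N$. For general priors, we claim only that (13) is sufficient.

## 6. Limits of stability and truthfulness

This section addresses question (iii). All its results concern the leader–follower model.

### 6.1 Dominant strategies

**Proposition 2.** *Suppose that $\epsilon_i$ ranges over $[\underline\epsilon_i,\overline\epsilon_i]\subseteq[0,\infty)$. A stable and strategy-proof mechanism exists if and only if $\min_i\overline\epsilon_i\le\max_i\underline\epsilon_i$.*

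**Proof.** (S1) *Sufficiency.* Choose trucks $j,k$, possibly equal, and a number $\theta$ with $\overline\epsilon_j\le\theta\le\underline\epsilon_k$. Divide the bill by charging $\min\{\epsilon_{(2)},\theta\}$ to $k$ and $(\epsilon_{(2)}-\theta)_+$ to $j$.

The first charge is the second smallest of the numbers $\min\{\epsilon_i,\theta\}$, so it does not depend on $\epsilon_k$. The second is the second smallest of the numbers $(\epsilon_i-\theta)_+$, so it does not depend on $\epsilon_j$. Lemmas 1 and 3 apply.

(S2) *Necessity.* We follow the classical arguments of Holmström (1979) and Walker (1980). Fix $\epsilon_{-i}$, and let $q(s)\in\{0,1\}$ indicate that truck $i$ follows when it reports $s$. Stability forces $q=0$ below $\min_{j\ne i}\epsilon_j$ and $q=1$ above it. For $s<s'$, strategy-proofness gives

$$q(s)(s'-s)\le x_i(s',\epsilon_{-i})-x_i(s,\epsilon_{-i})\le q(s')(s'-s).$$

Thus $x_i$ is continuous in $\epsilon_i$ and has the same slopes as $v(\mathcal N)$. In the identity $(N-1)v(\mathcal N)=\sum_i(v(\mathcal N)-x_i)$, the $i$th summand therefore does not depend on $\epsilon_i$.

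If the stated condition fails, all intervals contain two common points $\alpha<\alpha'$. Take the $N$-fold mixed difference of the identity over $\{\alpha,\alpha'\}^N$. The right side gives zero, and the left side gives $-(N-1)(\alpha'-\alpha)$. This is a contradiction. □

Hence dominant strategies are impossible whenever all saving ranges share an interval, although Theorem 1 still applies under independent priors.

### 6.2 Correlated savings and several platoons

With a size limit $M$, the worth of a coalition is its best total saving over partitions into platoons of at most $M$ trucks. A mechanism then also chooses the partition.

**Proposition 3.** *(i) For $N=2$, there is a correlated prior with no stable and truthful mechanism.*

*(ii) For every size limit $M\ge2$ and $N=2M$, the core is nonempty at every profile. Nevertheless, there are independent priors with no stable and truthful mechanism.*

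**Proof.** (i) Let $(\epsilon_1,\epsilon_2)$ be uniform on $\{(4,0),(0,4),(3,3),(1,1)\}$. Each truck can infer the other's saving from its own.

At $(4,0)$, truck 1 can report 1. It still follows and, by Lemma 3, pays at most 1. Truthfulness thus requires $x_1(4,0)\ge3$, so $x_2(4,0)\le1$.

Let $y$ be the payment at the reports $(4,3)$. Truck 2 obtains $y$ by reporting 3 at $(4,0)$, so $y\le1$. Truck 1 obtains $3-y$ by reporting 4 at $(3,3)$, so $x_1(3,3)\ge2$. Exchanging the trucks gives $x_2(3,3)\ge2$. But the total benefit at $(3,3)$ is 3.

(ii) We first determine the core. An optimal formation has two full platoons, led by two trucks with the smallest savings. Let $x[P]$ give $(1-1/M)P$ to each leader and $\epsilon_j-P/M$ to each follower $j$. This vector sums to $v(\mathcal N)$.

If $\epsilon_{(2)}\le P\le\epsilon_{(3)}$, then $x_j[P]=\max\{\epsilon_j,P\}-P/M$ for all $j$. A platoon $\mathcal S$ with $|\mathcal S|\le M$ and leader $l$ then receives at least $P+\sum_{j\in\mathcal S\setminus\{l\}}\epsilon_j-|\mathcal S|P/M$, which covers its saving. Hence $x[P]$ is in the core.

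Conversely, a core allocation gives each platoon of every optimal formation exactly its saving. Exchanging followers between the two platoons shows that $\epsilon_j-x_j$ is the same for all followers. Thus $x=x[P]$ for some $P$. A coalition of $M$ followers that includes the one with saving $\epsilon_{(3)}$ forces $P\le\epsilon_{(3)}$. A coalition of both leaders and $M-2$ followers forces $P\ge\epsilon_{(2)}$.

Now let $\rho=1/(5M)$. Truck 1 has saving 2 with probability $\rho$, and 5 otherwise. Independently, truck 2 has saving 4 with probability $\rho$, and 1 otherwise. Truck 3 has saving 0, and all others have saving 6. The price always lies between the reports of trucks 1 and 2. Let $P^*$ be the price when they report 5 and 1.

If truck 1 has saving 5 and reports 2, it gains at least $(P^*-2)/M$ when $\epsilon_2=1$. It loses at most 5 otherwise. If truck 2 has saving 1 and reports 4, it gains at least $(1-1/M)(4-P^*)$ when $\epsilon_1=5$. Otherwise its payoff changes from at most 2 to at least $1-4/M\ge-1$. Truthfulness therefore requires

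$$P^*-2\le\frac{5M\rho}{1-\rho},\qquad4-P^*\le\frac{6\rho}{1-\rho}.$$

Adding these gives $2\le(5M+6)/(5M-1)$, which is false for $M\ge2$. □

With two platoons, competition between the leaders forces a single price. Trucks 1 and 2 then bargain over it like the buyer and seller of Myerson and Satterthwaite (1983).

## 7. Numerical example

Let trucks 1 and 2 be ETs that save €8 or €20 per trip. Let trucks 3 and 4 be FPTs that save €14 or €28. The savings are independent, and each value has probability $1/2$. The means, €14 and €21, are close to the trip savings used by Bai et al. (2025a).

Take $\beta_e=\beta_f=1/4$. At the reports $(8,20,14,28)$, truck 1 leads. By (12), truck 2 pays €4.25 and each FPT pays €2. The payoffs are $(8.25,15.75,12,26)$. They lie in the core by Lemma 3, because $8.25\le14$.

Table 1 lists the share $z_1$ of the bill borne by truck 1. Its report changes the share in every column but leaves the mean unchanged.

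**Table 1.** The share $z_1$ in euros. Columns are indexed by $(\epsilon_2,\min\{\epsilon_3,\epsilon_4\})$.

| | (8, 14) | (8, 28) | (20, 14) | (20, 28) | Mean |
|---|---|---|---|---|---|
| Probability | 3/8 | 1/8 | 3/8 | 1/8 | |
| Report 8 | 2 | 2 | 5.75 | 9.5 | 139/32 |
| Report 20 | 4.25 | 6.5 | 3.5 | 5 | 139/32 |

Here $\mathbb E\,\epsilon_{(1)}=79/8$, and $\mathbb E[\epsilon_i-\phi_i]$ equals $49/96$ for an ET and $425/96$ for an FPT. So (13) holds. The weights $\beta_e=49/948$ and $\beta_f=425/948$ give every truck its expected Shapley value, about €13.49 for an ET and €16.57 for an FPT.

## 8. Conclusion

For a single platoon with savings that are nondecreasing in position, independent private information with known priors of finite mean is compatible with exact core stability. The proof mixes core allocations that lie above and below Groves payoffs. The same allocations yield a sampling algorithm for finite report sets, and the two-class leader–follower model has closed-form payments. Existence can fail under dominant strategies, under correlation, and with two platoons.

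Three questions remain open. We do not know whether correlation can prevent existence for three or more trucks, or whether an exactly truthful mechanism can be computed in polynomial time for general finite priors. We also do not know whether Theorem 1 extends to carriers that own several trucks.
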